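# Optimal Control under Noise and Attack Regimes: Composite Robustness without Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system driven by both persistent noise and sparse state-dependent attacks is very hard to identify: with Gaussian noise and bounded inputs, no method gains accuracy faster than a power of $\log T$. We show that one can nevertheless learn to control it at the attack-free rate. For a stable linearly-parametrized nonlinear system, we construct a controller with $\tilde{\mathcal O}(\sqrt T)$ regret along a single trajectory of length $T$. The benchmark is the best worst-case cost available to a designer who knows the dynamics, the noise covariance and the attack probability $p$. The result holds for every $p<1$, including the range in which identification is impossible. Its one structural condition is that an attack can raise the cost-to-go, as it can in input-constrained linear-quadratic problems. The proof shows that an adversary cannot both conceal the model and damage the plant. The rate is optimal up to logarithms, and it fails if $p=1$ or if the condition is dropped.

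## I. Introduction

A feedback loop must tolerate two kinds of disturbance. ***Persistent zero-mean noise*** acts at every step and has no intent. ***Sparse adversarial attacks*** arrive only occasionally, but are chosen by an opponent who watches the state. Either kind alone permits fast identification from one trajectory. Least squares has error $\mathcal O(1/\sqrt T)$ under noise [2], and the $\ell_1$-norm estimator is exact under attacks of probability $p<1/2$ [3].

Kim and Lavaei [1] studied the *composite regime*, in which both act at once. They showed that convex one-stage estimators are inconsistent there. They also gave a filter-then-average estimator, whose error bound has a floor caused by misclassified samples. They propose such estimates as a basis for robust control, arguing informally that undetected attacks matter little because an adversary who seeks damage must attack hard. However, a small attack can corrupt the model, and a controller designed for the wrong model pays at every later step.

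We therefore pose the control question directly. Consider

$$x_{t+1}=\bar A\phi(x_t,u_t)+e_t+\xi_tk_t,\qquad t=0,\dots,T-1,\tag{1}$$

with state $x_t\in\mathbb R^n$, $x_0=0$, input $u_t$, known basis functions $\phi$ and unknown $\bar A\in\mathbb R^{n\times m}$. Here $e_t$ is noise, and the attack $k_t$ takes effect when $\xi_t\sim\mathrm{Bernoulli}(p)$ equals one. Let $J$ be the smallest long-run average cost that a designer who knows the model can guarantee against all attacks. *Can a controller that does not know the model approach $J$ as fast as it could learn an unattacked system?*

**Contribution.** We show that it can, although it cannot learn $\bar A$ at any polynomial rate.

1. Under Gaussian noise of any size, one controller has total cost at most $TJ+\tilde{\mathcal O}(\sqrt T)$ without knowing $\bar A$, the covariance, or $p\le\bar p<1$ (Theorem 2). For $p=0$, the benchmark is the attack-free optimal cost. In contrast, identifying first and then committing to a design can lose $T/\log^4T$ (Section III).
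2. In the regime that motivates [1], with $p<1/2$ and large admissible attacks, all constants are polynomial. This holds for any known bounded zero-mean noise law, including the pure attack regime (Theorem 3).
3. The rate $\sqrt T$ cannot be improved. If $p=1$, or if attacks need not be harmful, the regret exponent tends to one with the dimension. At a fixed attack-to-noise ratio, polynomial dependence on the dimension is impossible (Theorem 4).

The main tool is a Bellman inequality multiplied by an oscillating polynomial. It bounds the model error that an adversary can sustain by an *arbitrarily small* multiple of the damage it forgoes.

**Notes on Related Work.** Without attacks, $\sqrt T$ regret is known for linear [4] and linearly-parametrized [5] systems. Nonstochastic control [6], [7] compares with linear policies on a frozen disturbance sequence, and its identification step needs disturbances that do not react to the probing inputs. Worst-case adaptive control [8], [9] allows reacting disturbances, but bounds gains or mistakes rather than regret.

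The closest work concerns regret against the value of a game. The rate $\sqrt T$ is known when the opponent's actions are observed [10]. For unobserved actions and finitely many states, [11], [12] give $T^{2/3}$ in the worst case. Appel and Kosoy [13] give $\sqrt T$ for tabular robust decision processes and for bandits defined by linear equality constraints. System (1) belongs to none of these classes, and Theorem 4 shows that a finite-dimensional parameter alone does not yield $\sqrt T$.

Several ingredients are borrowed. Discarding a controller when it misses a cost target is the idea of unfalsified control [14]. The determinant potential comes from barycentric spanners [15]. Oscillating tests and moment or Fourier matching are standard in mean-shift contamination [16]–[18], where Gaussian noise leads to logarithmic rates. Our regret lower bounds use the argument of [19].

**Outline.** Section II states the assumptions, and Section III shows why identification is insufficient. Section IV presents the controller and its analysis. Section V gives the lower bounds, and Section VI concludes.

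**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. A parameter $\theta$ is treated as a vector in $\mathbb R^d$, with the Frobenius norm. We write $\langle x\rangle=1+\|x\|$, $\phi_t=\phi(x_t,u_t)$ and $\ell=\log(T/\delta)$, where $T\ge3$ and $\delta\in(0,1/2]$. Constants $C$ may change between lines. They depend on the known problem data, but not on $T$, $\delta$ or the adversary.

## II. Problem Formulation and Core Assumptions

**Scenario 1 (Composition of Noise and Attack).** Inputs lie in a compact set $\mathcal U$. Attacks lie in a known compact set $\mathcal K$ with $0\in\mathcal K\subseteq\{\|k\|\le M\}$. Let $\mathcal F_t$ contain the whole history up to and including the choices of $u_t$ and $k_t$. The variables $e_t$ and $\xi_t\sim\mathrm{Bernoulli}(p)$ are independent of each other and of $\mathcal F_t$. The adversary knows the system, the controller, the history and $u_t$, and may randomize. The controller observes only the states, and knows an upper bound $\bar p$ on $p$.

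**Assumption 1 (System Stability).** The matrix $\bar A$ lies in a known compact set $\mathcal A$. The map $\phi$ is continuous, with $\|\phi(x,u)\|\le L\langle x\rangle$. For some $\alpha<1$ and all $A\in\mathcal A$,
$$\|A\phi(x,u)-A\phi(y,u)\|\le\alpha\|x-y\|.$$

**Assumption 2 (Stage Cost).** The known cost $c$ is continuous, and $|c(x,u)-c(y,u)|\le L(1+\|x\|+\|y\|)\|x-y\|$. We write $c_t=c(x_t,u_t)$.

We use one of two noise models.

**Assumption 3a (Gaussian Noise).** We have $e_t\sim\mathcal N(0,\bar\Sigma)$, where $\bar\Sigma$ is an unknown member of a known compact convex set $\mathcal S$ of positive definite matrices. The parameter is $\theta=(A,\Sigma)\in\Theta=\mathcal A\times\mathcal S$.

**Assumption 3b (Bounded Noise).** The $e_t$ share a known zero-mean law with $\|e_t\|\le\sigma$, where $\sigma=0$ is allowed. The parameter is $\theta=A\in\Theta=\mathcal A$.

The true parameter is $\bar\theta$. Since $\|x_{t+1}\|\le\alpha\|x_t\|+C+\|e_t\|$, every controller and adversary produce

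$$(\mathbb E\langle x_t\rangle^r)^{1/r}\le C\sqrt r,\qquad r\ge1,\ t\ge0.\tag{2}$$

**Definition 1 (Robust Optimal Cost and Regret).** For parameter $\theta$ and attack probability $q$, let
$$J(\theta,q)=\inf_{\text{controllers}}\ \sup_{\text{adversaries}}\ \limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}c_t,$$
where all causal strategies are allowed. The regret is $\mathrm{Reg}_T=\sum_{t<T}c_t-TJ(\bar\theta,p)$.

The following standard description of $J$ is proved in Appendix A.

**Lemma 1.** *The function $J$ is Lipschitz on $\Theta\times[0,1]$. For each $(\theta,q)$ there is a function $h$ with $h(0)=0$ such that*

$$|h(x)-h(y)|\le C(1+\|x\|+\|y\|)\|x-y\|,\tag{3}$$

$$J(\theta,q)+h(x)=\min_{u\in\mathcal U}\{c(x,u)+F(z)+qS(z,0)\},\qquad z=A\phi(x,u),\tag{4}$$

*where, with $e$ distributed as the noise under $\theta$,*
$$F(z)=\mathbb E\,h(z+e),\qquad S(z,k)=\max_{k'\in\mathcal K}F(z+k')-F(z+k).$$

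For each $(\theta,q)$, we fix such an $h$ and a measurable minimizer $\pi_{\theta,q}(x)$ in (4). The quantity $S(z,k)\ge0$ is the damage that the adversary gives up by playing $k\in\mathcal K$. In particular, $S(z,0)$ is what an attack opportunity is worth to it.

**Assumption 4 (Harmful Attacks).** There is a known $\gamma>0$ such that, for all $\theta\in\Theta$, $q\le\bar p$ and $z=A\phi(x,u)$, we have $S(z,0)\ge\gamma\langle z\rangle$ under Assumption 3a, or $S(z,0)\ge\gamma$ under Assumption 3b.

**Proposition 1.** *Let $c(x,u)=x^TQx+c_u(u)$ with $Q\succ0$. The functions $h$ can be chosen to satisfy Assumption 4 in either of these cases:*

- *$\phi(x,u)=(x,u)$, the set $\mathcal U$ and function $c_u$ are convex, and $\mathcal K$ contains a ball around the origin;*
- *$\phi$ is bounded, and $\mathcal K$ is a sufficiently large ball around the origin.*

*Remark 1:* The proof is in Appendix B. Assumption 4 says only that a harmful attack is *available*. The adversary remains free to use attacks far below the noise level. No excitation condition is needed.

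## III. Failure of Identification-Based Control in the Composite Regime

We first show that neither a better estimator nor a better bounded input makes identification accurate.

**Theorem 1.** *Suppose that Assumptions 1 and 3a hold, $p>0$, and $\mathcal K$ contains a ball around the origin. Let $T\ge C$, and let $A,A'\in\mathcal A$ satisfy $\|A-A'\|\le p/(C\log^4T)$. For every controller, there are attacks on the two systems under which their trajectory laws are within $2/T$ in total variation.*

The proof uses a moment-matching lemma, proved in Appendix C.

**Lemma 2.** *Let $N\ge2$ and $\rho\in(0,1]$. For each $|\zeta|\le\rho/N^3$ there is a distribution $Q_\zeta$ on $[-1,1]$ such that $\mu_\zeta=(1-\rho)\delta_\zeta+\rho Q_\zeta$ has mean zero and the following property. If $e\sim\mathcal N(0,\Sigma)$ is independent of $X$ and $\|\Sigma^{-1/2}v\|\le b$, then the laws of $Xv+e$ for $X\sim\mu_\zeta$ and $X\sim\mu_0$ are within $C_be^{-N}$ in total variation.*

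*Proof of Theorem 1:* Let $\mathcal K$ contain the ball of radius $2r$. Take $N=\lceil3\log T\rceil$ and $\rho=p$, and write $(A'-A)\phi_t=\zeta_tv_t$ with $\|v_t\|=r$. By (2), with probability at least $1-1/T$ we have $\|\phi_t\|\le\log T$ for all $t$, and hence $|\zeta_t|\le p/N^3$.

Attack the first system with $Xv_t$, where $X\sim Q_0$. Whenever $|\zeta_t|\le p/N^3$, attack the second with $(X-\zeta_t)v_t$, where $X\sim Q_{\zeta_t}$. Given the same history, the next states then have laws within $CT^{-3}$. Coupling them step by step proves the claim. ∎

**Example 1.** Let $x_{t+1}=a^Tu_t+e_t+\xi_tk_t$, with $a$ and $u_t$ in the unit ball of $\mathbb R^m$. Let $e_t\sim\mathcal N(0,1)$, $\mathcal K=[-2,2]$ and $c(x,u)=x$. Then $h(x)=x$ and $J=2p-\|a\|$, and Assumption 4 holds with $\gamma=1$.

*Remark 2:* In Example 1, take $m=1$ and $a=\pm\epsilon$, with $\epsilon$ of order $p/\log^4T$. Suppose a method estimates $a$ from the first $T^\beta$ steps, with $\beta<1$, and then applies the optimal input for its estimate. On one of the two systems it gets the sign wrong with probability nearly $1/2$. If the adversary then switches to $k_t=2$, the expected regret is $\Omega(T/\log^4T)$.

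For $p\ge1/2$, identification can fail completely. If $\pm(A-A')\phi$ always lies in $\mathcal K$, either system can be made to follow the equal mixture of the two transition laws.

## IV. Composite Robustness: Control by Falsification

### A. Algorithm Description

Let $\Theta_T\subseteq\Theta$ be a minimal $1/T$-net, partitioned into $G$ *cells*, and let $\mathcal Q=\{0,\bar p/T,\dots,\bar p\}$. The controller sets a cost target and tries the model that claims to meet it under the most frequent attacks. When the target is missed, it discards models using a statistic $Y_t(\theta,\theta')$, which measures the evidence against $\theta$ in favor of $\theta'$. The statistic depends on the pair in use and is constructed in Section IV-C.

**Algorithm 1** (stopped at time $T$)

**Input:** the cells, an integer $B$, and the statistics $Y_t$.

For $j=0,1,\dots$, set $\lambda_j=\min_{\Theta_T\times\mathcal Q}J+j/\sqrt T$. For each cell in turn, initialize $\mathcal C$ as that cell and repeat the following *phase* at most $B$ times.

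1. **(Selection)** Among the pairs in $\mathcal C\times\mathcal Q$ with $J\le\lambda_j$, choose one, $(\hat\theta,q)$, with the largest $q$. If there is none, go to the next cell.
2. **(Stage I)** Apply $\pi_{\hat\theta,q}$ until the time interval $I$ spent in this phase satisfies $\sum_{t\in I}(c_t-\lambda_j)>3B\sqrt{|I|}$.
3. **(Stage II)** Remove from $\mathcal C$ every $\theta$ such that $\sum_{t\in I}Y_t(\theta,\theta')>B\sqrt{|I|}$ for some $\theta'$ in the cell.

### B. Near-Optimality across Noise and Attack Regimes

**Theorem 2.** *Consider Scenario 1 with $\bar p<1$, and suppose that Assumptions 1, 2, 3a and 4 hold. The inputs of Algorithm 1 can be chosen from the known data so that, for every $\bar\theta\in\Theta$, every $p\in[0,\bar p]$ and every adversary,*
$$\mathrm{Reg}_T\le C\sqrt T\,\log^C(T/\delta)$$
*with probability at least $1-\delta$.*

Taking $\delta=1/T$ and using (2) gives the same rate in expectation.

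Under Assumption 3b, there is a ball $\mathcal X$ around the origin that is invariant for every model, input and attack. Let $\Lambda\ge1$ be a Lipschitz constant of every $h$ on $\mathcal X$. Let $H$ bound $\Lambda$, the radius of $\mathcal X$, every $\|A\|$, and the values of $\|\phi\|$ and $|c|$ on $\mathcal X\times\mathcal U$.

**Theorem 3.** *Consider Scenario 1 with $\bar p<1/2$. Suppose that Assumptions 1, 2, 3b and 4 hold, and that*

$$\sigma\le\tau:=\frac{(1-2\bar p)\gamma}{192\,d\Lambda}.\tag{5}$$

*Then Algorithm 1, with a single cell and suitable inputs, achieves*
$$\mathrm{Reg}_T\le\mathrm{poly}\Big(d,H,\frac1\gamma,\frac1{1-2\bar p}\Big)\sqrt T\,\log^4(T/\delta)$$
*with probability at least $1-\delta$, for every $\bar A\in\mathcal A$, every $p\le\bar p$ and every adversary.*

*Remark 3:* In Proposition 1, let $\mathcal K$ be a ball of large radius $M$. Appendices A and B give $\gamma=\Omega(M^2)$ and $\Lambda=\mathcal O(M)$. Condition (5) then asks that the *largest admissible* attack exceed the noise by a factor proportional to $d/(1-2\bar p)$.

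### C. Analysis of the Controller

#### 1) From valid tests to regret

Let $\theta^\circ\in\Theta_T$ be within $1/T$ of $\bar\theta$, and let $q^\circ$ be the smallest point of $\mathcal Q$ that is at least $p$. Write $\mathbb E_t^\circ$ for the expectation over $x_{t+1}$ given $\mathcal F_t$, computed with $\theta^\circ$ in place of $\bar\theta$ and with the actual $p$ and $k_t$.

Given a pair $(\hat\theta,q)$, let $h,F,S$ be its functions from Lemma 1, and put $\hat z_t=\hat A\phi_t$. For $q\ge p$, the *forgone damage* is

$$s_t=(q-p)S(\hat z_t,0)+pS(\hat z_t,k_t)\ge0.\tag{6}$$

If $\hat\theta$ were the true parameter, the conditional mean of $h(x_{t+1})$ would be

$$(1-p)F(\hat z_t)+pF(\hat z_t+k_t)=F(\hat z_t)+qS(\hat z_t,0)-s_t.\tag{7}$$

**Definition 2 (Valid Design).** The inputs of Algorithm 1 are *valid* on a trajectory if there are $\Lambda\ge1$ and seminorms $\|\cdot\|_t$ on $\mathbb R^d$ with the properties below. The seminorms may depend on $\hat\theta$. The properties must hold for all $\hat\theta,\theta$ in the cell of $\theta^\circ$, all $q\in\mathcal Q$ with $q\ge p$, all times $t$ and all intervals $I$.

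- **(V1)** We have $|c_t|,|h(x_t)|,\max|J|\le B/4$, $\|y\|_t\le B\|y\|$, and $B>d\log_2(2d\Lambda T(1+\operatorname{diam}\Theta))$. Moreover,
$$\Big|\sum_{t\in I}(Z_t-\mathbb E_t^\circ Z_t)\Big|\le B\sqrt{|I|}$$
for each of $Z_t=h(x_{t+1})$, $Y_t(\theta,\theta^\circ)$ and $Y_t(\theta^\circ,\theta)$.
- **(V2)** If $u_t=\pi_{\hat\theta,q}(x_t)$, then
$$c_t-J(\hat\theta,q)+\mathbb E_t^\circ h(x_{t+1})-h(x_t)\le\Lambda\|\hat\theta-\theta^\circ\|_t-s_t.$$
- **(V3)** $\mathbb E_t^\circ Y_t(\theta^\circ,\theta)\le0$.
- **(V4)** $\mathbb E_t^\circ Y_t(\theta,\theta^\circ)\ge12d\Lambda\|\theta-\theta^\circ\|_t-\Lambda\|\hat\theta-\theta^\circ\|_t-5s_t-B/T$.

By (V2), the target can be missed only when the model error outweighs the forgone damage. By (V4), that much forgone damage can hide only a far smaller error. The next lemma turns this into geometric progress.

**Lemma 3.** *Suppose that the design is valid and $\lambda_j\ge J(\theta^\circ,q^\circ)$. Then Algorithm 1 never leaves the cell of $\theta^\circ$ at target $\lambda_j$.*

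*Proof:* Consider a completed phase in this cell that starts with $\theta^\circ\in\mathcal C$. The pair $(\theta^\circ,q^\circ)$ is eligible, so the selection gives $q\ge q^\circ\ge p$. By (V1) and (V3), $\theta^\circ$ survives the phase. By induction, it is never removed and the selection never fails. It remains to show that fewer than $B$ phases are completed.

Put $\|y\|_I=\sum_{t\in I}\|y\|_t$ and $\hat y=\hat\theta-\theta^\circ$. Summing (V2), telescoping $h$ and applying (V1) gives
$$3B\sqrt{|I|}<\sum_{t\in I}\big(c_t-J(\hat\theta,q)\big)\le\Lambda\|\hat y\|_I-\sum_{t\in I}s_t+2B\sqrt{|I|}.$$
Therefore

$$\sum_{t\in I}s_t+B\sqrt{|I|}\le\Lambda\|\hat y\|_I.\tag{8}$$

If $\theta$ survives Stage II, then $\sum_{t\in I}\mathbb E_t^\circ Y_t(\theta,\theta^\circ)\le2B\sqrt{|I|}$. By (V4) and (8),

$$12d\Lambda\|\theta-\theta^\circ\|_I\le\Lambda\|\hat y\|_I+5\sum_{t\in I}s_t+3B\sqrt{|I|}\le6\Lambda\|\hat y\|_I.\tag{9}$$

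Let $\mathcal B$ be an orthonormal basis of $\mathbb R^d$ scaled by $1/(2d\Lambda T)$. By (V1) and (8), each $y\in\mathcal B$ has $\|y\|_I\le B/(2d\Lambda)\le\|\hat y\|_I/(2d)$. Together with (9), this shows that after the phase

$$\|y\|_I\le\frac{\|\hat y\|_I}{2d}\qquad\text{for all }y\in(\mathcal C-\theta^\circ)\cup\mathcal B.\tag{10}$$

Let $V$ be the largest absolute determinant of $d$ vectors from $(\mathcal C-\theta^\circ)\cup\mathcal B$. At all times,
$$(2d\Lambda T)^{-d}\le V\le(1+\operatorname{diam}\Theta)^d.$$
Take $y_1,\dots,y_d$ attaining $V$ after the phase, and write $\hat y=\sum_i\beta_iy_i$. Since $\|\hat y\|_I>0$, (10) forces some $|\beta_i|\ge2$. Replacing $y_i$ by $\hat y$ at least doubles the determinant, using only vectors available before the phase. Thus each completed phase at least halves $V$. By (V1), there are fewer than $B$ of them. ∎

The next lemma bounds the cost of searching for the target, which is how the controller adapts to $p$.

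**Lemma 4.** *If the design is valid, then*
$$\sum_{t<T}c_t\le TJ(\theta^\circ,q^\circ)+\mathcal O\big(GB^3\sqrt T\log(BT)\big),$$
*with an absolute implied constant.*

*Proof:* Let $j^*$ be the first index with $\lambda_{j^*}\ge J(\theta^\circ,q^\circ)$. Then $j^*\le B\sqrt T+1$ and $\lambda_{j^*}\le J(\theta^\circ,q^\circ)+T^{-1/2}$. By Lemma 3, no later target is reached.

Consider any phase at target $\lambda_{j^*-i}$, whether completed or not. Its last step contributes at most $B$, so $\sum_{t\in I}(c_t-\lambda_{j^*-i})\le4B\sqrt{|I|}$. Hence
$$\sum_{t\in I}(c_t-\lambda_{j^*})\le4B\sqrt{|I|}-\frac{i|I|}{\sqrt T}.$$
The right side is at most $4B\sqrt T$ for $i=0$, and at most $4B^2\sqrt T/i$ for $i\ge1$. Each target has at most $GB$ phases. Summing over $i$ completes the proof. ∎

#### 2) Tests for Gaussian noise

Fix $(\hat\theta,q)$ and its function $h$. Let $\kappa$ be a real Schwartz function whose Fourier transform equals one on the unit ball. Define the smoothed function $\tilde h=h*\ell^n\kappa(\ell\,\cdot)$.

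Let $D$ be an odd integer with $\omega:=D/(2M)\ge1$, and put
$$P(y)=\sin\big(D\arcsin(y/2M)\big).$$
Up to sign and scaling, $P$ is the Chebyshev polynomial of degree $D$. It satisfies $P(0)=P''(0)=0$ and $P'(0)=\omega$. On $[-M,M]$, it satisfies $|P|\le1$ and $|P'|\le2\omega$. **Below, constants $C$ do not depend on $D$, while constants $C_D$ may.**

Given $\theta=(A,\Sigma)$ and $\theta'=(A',\Sigma')$, set
$$z=A\phi_t,\quad\Delta=(A'-A)\phi_t,\quad\Gamma=\Sigma'-\Sigma,\quad\epsilon=\|\Delta\|+\omega\|\Gamma\|.$$
Choose unit vectors $v,v'$ and a sign $\varsigma$ such that $v^T\Delta=\|\Delta\|$ and $\varsigma v'^T\Gamma v'=\|\Gamma\|$. With $e\sim\mathcal N(0,\Sigma)$, define
$$\chi(k)=2-P(v^Tk)-\varsigma P(v'^Tk)^2,$$
$$g(y)=\max_{k\in\mathcal K}\mathbb E\,\tilde h(z+k+e)-\tilde h(z+y),\qquad R(k)=\mathbb E\,g(k+e).$$
On $\mathcal K$, we have $R\ge0$, $0\le\chi\le4$ and $\|\nabla\chi\|\le6\omega$.

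The operators $\mathcal D_i=y_i-(\Sigma\nabla)_i$ commute because $\Sigma$ is symmetric. Gaussian integration by parts gives $\mathbb E(\mathcal D_if)(k+e)=k_i\,\mathbb Ef(k+e)$ for smooth $f$ with polynomially growing derivatives. Thus $\psi=\chi(\mathcal D)g$ satisfies

$$\mathbb E\,\psi(k+e)=\chi(k)R(k),\qquad k\in\mathbb R^n.\tag{11}$$

The test statistic is

$$Y_t(\theta,\theta')=2(1-q)R(0)-\psi(x_{t+1}-z).\tag{12}$$

*Remark 4:* The factor $R$ vanishes at the most damaging attacks, so they have almost no influence on the test. The factor $\chi$ is bounded by $4$ but has slope $\omega$ at the origin. Increasing $\omega$ therefore amplifies the signal from unattacked steps, without increasing the bias that one unit of forgone damage can buy.

Let $\mathcal L=\Delta^T\nabla+\frac12\operatorname{tr}(\Gamma\nabla^2)$. For $r\in[0,1]$, define
$$\Psi_k(r)=\mathbb E\,\psi(k+r\Delta+e^r),\qquad e^r\sim\mathcal N(0,\Sigma+r\Gamma).$$
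By the heat equation, each derivative in $r$ applies $\mathcal L$ to $\psi$ inside the expectation. Finally, put
$$w_t=\langle\hat z_t\rangle,\qquad\|(A,\Sigma)\|_t=w_t\big(\|A\phi_t\|+\omega\|\Sigma\|\big).$$

The required smoothing and concentration estimates are proved in Appendix D.

**Lemma 5.** *(a) For $f\in\{h,\tilde h\}$, let $f_\Sigma(z)=\mathbb Ef(z+e)$ with $e\sim\mathcal N(0,\Sigma)$. For $\Sigma,\Sigma'\in\mathcal S$,*
$$\|\nabla f_\Sigma(z)\|+\|\nabla^2f_\Sigma(z)\|\le C\langle z\rangle,\qquad|f_\Sigma(z)-f_{\Sigma'}(z)|\le C\langle z\rangle\|\Sigma-\Sigma'\|,$$
*and $|\tilde h_\Sigma(z)-h_\Sigma(z)|\le C\langle z\rangle/T$.*

*(b) Let $\Lambda$ be a constant, and let $B\ge C_D\ell^{C_D}$ with $C_D$ large enough. With probability at least $1-\delta$, (V1) holds, $w_t\le C\sqrt\ell$, and $|\Psi_k''(r)|\le B\epsilon^2$. These bounds hold simultaneously for all times, all net and grid points, all $k\in\mathcal K$ and all $r\in[0,1]$.*

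**Lemma 6.** *There are constants $D$ and $C_D$ with the following property. Let $T\ge C$ and $B=\lceil C_D\ell^{C_D}\rceil$, and let the cells have diameter at most $B^{-2}$. Then the design (12) is valid on the event of Lemma 5(b).*

*Proof:* By (V1), any two points of a cell are within $1/B$ in the seminorm $\|\cdot\|_t$.

For (V2), Lemma 5(a) shows that $\mathbb E_t^\circ h(x_{t+1})$ differs from (7) by at most $C\|\hat\theta-\theta^\circ\|_t$. Now apply (4).

For (V3), use (11) with first argument $\theta^\circ$:
$$\mathbb E_t^\circ Y_t(\theta^\circ,\theta)=-2(q-p)R(0)-p\chi(k_t)R(k_t)\le0.$$

For (V4), take $\theta'=\theta^\circ$, so that $w_t\epsilon=\|\theta-\theta^\circ\|_t\le1/B$. We have

$$\mathbb E_t^\circ Y_t(\theta,\theta^\circ)=2(1-q)R(0)-(1-p)\Psi_0(1)-p\Psi_{k_t}(1).\tag{13}$$

Taylor's theorem, (11) and $B\epsilon^2\le\epsilon$ give
$$\Psi_k(1)\le(\chi R)(k)+\mathcal L(\chi R)(k)+\epsilon.$$
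By the product rule,
$$\mathcal L(\chi R)=R\,\mathcal L\chi+\chi\,\mathcal LR+\nabla R^T\Gamma\nabla\chi.$$
On $\mathcal K$, the last two terms are at most $Cw_t\epsilon$ in absolute value. This follows from Lemma 5(a), $|\chi|\le4$ and $\|\Gamma\|\|\nabla\chi\|\le6\epsilon$.

Our choice of $\chi$ gives
$$\mathcal L\chi(0)=-\omega\|\Delta\|-\omega^2\|\Gamma\|=-\omega\epsilon.$$
Also, $|\mathcal L\chi|\le C_D\epsilon\le1$ on $\mathcal K$. Consequently,
$$\Psi_0(1)\le(2-\omega\epsilon)R(0)+Cw_t\epsilon,\qquad\Psi_{k_t}(1)\le5R(k_t)+Cw_t\epsilon.$$
Substituting in (13) yields

$$\mathbb E_t^\circ Y_t(\theta,\theta^\circ)\ge(1-p)\omega\epsilon R(0)-5\big[(q-p)R(0)+pR(k_t)\big]-Cw_t\epsilon.\tag{14}$$

Lemma 5(a) also gives, for $k\in\mathcal K$,
$$|R(k)-S(\hat z_t,k)|\le C\|\theta-\hat\theta\|_t+Cw_t/T.$$
By Assumption 4, $R(0)\ge\gamma w_t/2$ once $B$ and $T$ exceed a constant. Using (6) and the triangle inequality in (14), we obtain
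$$\mathbb E_t^\circ Y_t(\theta,\theta^\circ)\ge\Big(\frac{(1-\bar p)\gamma\omega}{2}-C\Big)\|\theta-\theta^\circ\|_t-C\|\hat\theta-\theta^\circ\|_t-5s_t-\frac{Cw_t}{T}.$$

Let $\Lambda\ge1$ be the largest constant $C$ in this bound and in (V2). It does not depend on $D$. Next choose $D$ so that $(1-\bar p)\gamma\omega/2\ge(12d+1)\Lambda$. Finally, choose $C_D$ large enough for the preceding requirements and for $Cw_t\le B$. This proves (V4). ∎

*Proof of Theorem 2:* For $T\le C$, the claim follows from (2). Otherwise, use the design of Lemma 6, for which $G\le CB^{2d}$ cells suffice. Lemma 1 gives $T|J(\theta^\circ,q^\circ)-J(\bar\theta,p)|\le C$. By Lemma 4,
$$\mathrm{Reg}_T\le CB^{2d+3}\sqrt T\log(BT)$$
with probability at least $1-\delta$. Since $D$ is a constant, $B$ is polylogarithmic in $T/\delta$. ∎

#### 3) Tests for small bounded noise

Under (5), every nearly worst attack stands out from the noise. A filtered average of residuals, in the spirit of [1], can then replace (12).

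*Proof of Theorem 3:* Take $\|A\|_t=\|A\phi_t\|$, and define $z,\Delta,v$ as above. With $[y]_+=\max\{y,0\}$, put
$$\psi(y)=\begin{cases}\big[\min\{4\tau-v^Ty,\ 12\tau-\|y\|\}\big]_+,&\|\Delta\|\le3\tau,\\[2pt]\|\Delta\|\min\{1,\,[2-\|y\|/\tau]_+\},&\|\Delta\|>3\tau,\end{cases}$$
$$Y_t(A,A')=\frac{\gamma}{16\tau}\big[(1-q)\psi(0)-\psi(x_{t+1}-z)\big].$$

Property (V2) follows from (4), (7) and the Lipschitz bound on $h$. The function $\psi$ is nonnegative, and it is affine on the ball of radius $\tau$. Thus $\mathbb E\psi(e_t)=\psi(0)$, which gives (V3). For (V4), take $A'=A^\circ$ and consider the bracket in $Y_t$.

**Case 1: $\|\Delta\|>3\tau$.** The unattacked residual $\Delta+e_t$ lies where $\psi=0$. The bracket therefore has mean at least $(1-q-p)\|\Delta\|\ge(1-2\bar p)\|\Delta\|$.

**Case 2: $\|\Delta\|\le3\tau$.** Here $\psi(y)=4\tau-v^Ty$ for $\|y\|\le4\tau$, so $\mathbb E\psi(\Delta+e_t)=4\tau-\|\Delta\|$. Also, $\psi\le8\tau$, and $\psi$ vanishes for $\|y\|\ge12\tau$. The bracket has mean at least
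$$(1-p)\|\Delta\|-4\tau(q-p)-8\tau p\,\mathbb I\{\|k_t\|\le16\tau\}.$$
If $\|k_t\|\le16\tau$, then $S(\hat z_t,k_t)\ge\gamma-16\tau\Lambda\ge\gamma/2$. The two subtracted terms thus total at most $16\tau s_t/\gamma$.

In both cases, $\mathbb E_t^\circ Y_t\ge12d\Lambda\|\Delta\|-s_t$, which gives (V4).

On $\mathcal X$, every $Z_t$ in (V1) is bounded and Lipschitz in $x_{t+1}$, with constants polynomial in $d,H,1/\gamma,1/(1-2\bar p)$. Hence $\mathbb E_t^\circ Z_t$ is within $\mathrm{poly}/T$ of the true conditional mean. Apply the Azuma–Hoeffding inequality, with a union bound over the $(2dHT)^{\mathcal O(d)}$ choices of net points, grid points and intervals. This gives (V1) with $B=\mathrm{poly}\cdot\ell$, with probability at least $1-\delta$. The Lipschitz constant of $J$ is also polynomial (Appendix A). Lemma 4 with $G=1$ completes the proof. ∎

## V. Limits of Composite Robustness

The next theorem shows that the rate and the main hypotheses of Theorem 2 are essential. Its proof is in Appendix E.

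**Theorem 4.** *For large $T$, each bound below holds for every controller, even one that knows $p$ and the noise law, on some member of the stated family and against some adversary.*

*(a) In Example 1 with $m=1$ and any $p$, we have $\mathbb E\,\mathrm{Reg}_T=\Omega(\sqrt T)$.*

*(b) In Example 1 with $m\ge2$ and $p=1$, we have $\mathbb E\,\mathrm{Reg}_T=\Omega(T^{1-2/(m+3)})$.*

*(c) For each $m\ge2$, there is a family with $m$ inputs that satisfies Assumptions 1, 2 and 3a, but not Assumption 4, on which*
$$\mathbb E\,\mathrm{Reg}_T=\Omega\big(T^{1-2/(m+3)}/\log^6T\big)$$
*for every fixed $p\in(0,1)$.*

*(d) In Example 1 with $p=1/4$ and $m\ge\log^8T$, we have $\mathbb E\,\mathrm{Reg}_T\ge T/4$.*

*Remark 5:* Identification breaks down at $p=1/2$, whereas $\sqrt T$ regret breaks down exactly at $p=1$. Part (d) excludes every bound of the form $\mathrm{poly}(m)\,T^\beta$ with $\beta<1$ in the setting of Theorem 2. We do not claim that the power of the logarithm in that theorem is optimal.

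## VI. Conclusion

Under concurrent noise and attacks, a system can be controlled far better than it can be identified. An adversary can conceal the model only by giving up more damage than the resulting model error costs the controller. This yields $\tilde{\mathcal O}(\sqrt T)$ regret against the robust optimal cost for every attack probability below one, and gives a precise form to the intuition of [1] that hidden attacks are tolerable.

The guarantees are statistical: Algorithm 1 enumerates a net and solves (4), so it is not computationally efficient. Our noise models are also narrower than the sub-Gaussian class of [1], and the attack set must be known. Efficient algorithms and unknown nonparametric noise remain open.

## Appendix

### A. Proof of Lemma 1

Choose $b_0\ge1$ such that $\|A\phi(0,u)\|+M+\mathbb E\|e\|\le b_0$ for all models and inputs. Set $b=4b_0/(1-\alpha)$ and $\Lambda_0=2L/(1-\alpha)$. Let $\mathcal H$ consist of the functions $f$ with $f(0)=0$ and
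$$|f(x)-f(y)|\le\Lambda_0(b+\|x\|+\|y\|)\|x-y\|.$$
This set is convex, and it is compact under locally uniform convergence.

For $f\in\mathcal H$ and fixed $u,k$, the values of $\mathbb Ef(A\phi(\cdot,u)+k+e)$ at $x$ and $y$ differ by at most
$$\alpha\Lambda_0(b+2b_0+\|x\|+\|y\|)\|x-y\|\le\tfrac{1+\alpha}2\Lambda_0(b+\|x\|+\|y\|)\|x-y\|.$$
Let $\mathcal Tf$ be the right side of (4), built from $f$. Note that
$$F(z)+qS(z,0)=(1-q)F(z)+q\max_kF(z+k).$$
Averages, maxima and minima preserve the bound above, and $L+\frac{1+\alpha}2\Lambda_0=\Lambda_0$. Hence $f\mapsto\mathcal Tf-\mathcal Tf(0)$ maps $\mathcal H$ into itself. It is continuous by dominated convergence. The Schauder–Tychonoff theorem gives a fixed point $h$, which solves (4) with the constant $J'=\mathcal Th(0)$.

Telescope (4) and use (2). The minimizing policy has $\mathbb E\sum_{t<T}c_t\le TJ'+C$ against every adversary. The maximizing attack forces $\mathbb E\sum_{t<T}c_t\ge TJ'-C$ on every controller. Thus $J'=J(\theta,q)$.

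Finally, apply $\pi_{\theta,q}$ to the model $(\theta',q')$. By (3), the conditional mean of $h(x_{t+1})$ changes by at most $C\langle x_t\rangle^2(\|\theta-\theta'\|+|q-q'|)$. In the Gaussian case this uses that $\Sigma\mapsto\Sigma^{1/2}$ is Lipschitz on $\mathcal S$. Telescoping and exchanging the two models shows that $J$ is Lipschitz. Under Assumption 3b, the same argument on $\mathcal X$ gives the constant $\mathcal O(H^2)$. ∎

### B. Proof of Proposition 1

Let $\mu=\lambda_{\min}(Q)$. In the linear case, $\mathcal Tf(x)-x^TQx$ is convex whenever $f$ is convex, being a partial minimum of a jointly convex function. We may therefore take the fixed point among the convex members of $\mathcal H$. Then $F(z)-z^TQz$ is convex.

Let $\mathcal K$ contain the ball of radius $r$, and let $g$ be a subgradient of $F$ at $z$. Strong convexity gives $S(z,0)\ge r\|g\|+\mu r^2$ and $\|g\|\ge2\mu\|z\|-C$. Together these imply Assumption 4.

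If $\phi$ is bounded, the points $z=A\phi(x,u)$ lie in a ball that does not depend on $M$. On this ball, Appendix A shows that $F+qS(\cdot,0)$ has Lipschitz constant $\mathcal O(1+M)$. By (4), the oscillation of $h(x)-x^TQx$ is then $\mathcal O(1+M)$. Choosing $\|k\|=M$ with $k^TQz\ge0$ gives $S(z,0)\ge\mu M^2-\mathcal O(1+M)$, which suffices for large $M$. ∎

### C. Proof of Lemma 2

Let $\mathsf T_i$ be the Chebyshev polynomials, and let $y_1,\dots,y_N$ be the zeros of $\mathsf T_N$. The Lagrange basis at these nodes is
$$l_j(y)=\frac1N\Big(1+2\sum_{i=1}^{N-1}\mathsf T_i(y_j)\mathsf T_i(y)\Big).$$
Since $|\mathsf T_i'|\le i^2$ on $[-1,1]$, we have $|l_j'|\le N^2$ there. Define
$$Q_\zeta(\{y_j\})=\frac1N-\frac{1-\rho}\rho\big(l_j(\zeta)-l_j(0)\big).$$
These weights are nonnegative and sum to one. Interpolation is exact below degree $N$, so $\mu_\zeta$ and $\mu_0$ share their moments of order below $N$. The nodes are symmetric, so the common mean is zero.

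After whitening, the Gaussian comparison is one-dimensional, with shifts bounded by $b$. Expand both likelihood ratios against $\mathcal N(0,1)$ using $e^{sy-s^2/2}=\sum_is^i\mathrm{He}_i(y)/i!$. The terms with $i<N$ cancel. By orthogonality of the Hermite polynomials, the $L^1$ distance is at most $(\sum_{i\ge N}4b^{2i}/i!)^{1/2}\le C_be^{-N}$. ∎

### D. Proof of Lemma 5

*(a)* Since $\ell\ge1$ and $\kappa$ is Schwartz, $\tilde h$ also satisfies (3). Let $\varphi_\Sigma$ be the Gaussian density. For $j=1,2$,
$$\nabla^jf_\Sigma(z)=\int\big(f(z-y)-f(z)\big)\nabla^j\varphi_\Sigma(y)\,dy.$$
This gives the first bound, and the heat equation gives the second.

For the third, write $\tilde h_\Sigma-h_\Sigma=h*\beta$, where
$$\hat\beta(\zeta)=\big(\hat\kappa(\zeta/\ell)-1\big)e^{-\zeta^T\Sigma\zeta/2}.$$
This transform vanishes for $\|\zeta\|\le\ell$. Its derivatives up to order $n+3$ therefore have $L^1$ norm at most $Ce^{-\ell^2/C}\le C/T$. Hence $\int\beta=0$ and $|\beta(y)|\le C\langle y\rangle^{-n-3}/T$. Subtracting $h(z)$ inside the convolution and using (3) proves the bound.

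*(b)* Call a quantity *moderate* if it is at most $C_D\ell^{C_D}$. None of the bounds below depends on $B$ or on the cells.

The derivatives of $\tilde h$ of order $j$ are bounded by $C_j\ell^j\langle x\rangle^2$, and $\chi$ has degree at most $2D$. Thus $\psi(y)$ and its derivatives up to order four are at most a moderate multiple of $\langle y\rangle^{2D+2}\langle x_t\rangle^2$.

By (2), with probability at least $1-\delta/2$ we have $\langle x_t\rangle\le C\sqrt\ell$ for all $t\le T$. On this event, $w_t\le C\sqrt\ell$ and the pointwise bounds in (V1) hold. Moreover, $|\Psi_k''|=|\mathbb E\mathcal L^2\psi|$ is at most a moderate multiple of $\epsilon^2$. Interpolating between $\theta^\circ$ and $\bar\theta$ in the same way, and using (a) for $h$, shows that $T|\mathbb E_t^\circ Z_t-\mathbb E[Z_t|\mathcal F_t]|$ is moderate.

For martingale differences $X_t$ and $r\ge2$, Burkholder's inequality [20] and Minkowski's inequality give
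$$\Big\|\sum_tX_t\Big\|_{L^r}\le(r-1)\Big(\sum_t\|X_t\|_{L^r}^2\Big)^{1/2}.$$
Take $X_t=Z_t-\mathbb E[Z_t|\mathcal F_t]$ and $r=C\ell$. By (2) and the growth bounds above, $\|X_t\|_{L^r}$ is moderate. By Markov's inequality, $|\sum_{t\in I}X_t|/\sqrt{|I|}$ is moderate except with probability $e^{-r}$. There are at most $CT^{3d+3}$ choices of net points, grid points and intervals, so a union bound completes the proof. ∎

### E. Proof of Theorem 4

In each example, $u_t$ and $k_t$ determine the conditional mean of $c_{t+1}$. Shifting the sum by one step changes the expected regret by $\mathcal O(1)$. Throughout, $N=\lceil3\log T\rceil$.

*(a)* Take $a=\pm\epsilon$ with $\epsilon=1/(2\sqrt T)$, and let $k_t=2$. The Kullback–Leibler divergence between the trajectory laws is at most $2T\epsilon^2=1/2$, so their total variation is at most $1/2$. The two expected regrets sum to
$$\epsilon\sum_t(2+\mathbb E_+u_t-\mathbb E_-u_t)\ge\epsilon T.$$

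*(b)* For $\|a\|=1$, put $g_a(u)=1+a^Tu\in[0,2]$ and $U_a=\{u:g_a(u)<\epsilon\}$. On $U_a$ we have $\|u+a\|^2<2\epsilon$. A spherical cap of radius $\eta\le1$ thus contains $K\ge(\eta/\sqrt\epsilon)^{m-1}/C$ vectors $a$ with disjoint sets $U_a$. For a large constant $C'$, the choice

$$\epsilon=(\eta^{m-1}/T)^{2/(m+3)}/C'\tag{15}$$

gives $K\ge\max\{4,T\epsilon^2\}$. In this part, take $\eta=1$.

Write $g=g_a(u_t)$ and let $k_t=2-g+\min\{g,\epsilon\}$. Then $x_{t+1}\sim\mathcal N(1+\min\{g,\epsilon\},1)$, while $J=1$. Let $\mathbb P_0$ be the law under which every new state is $\mathcal N(1+\epsilon,1)$, and let $n_a$ count the inputs in $U_a$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\epsilon^2\mathbb E_0n_a/2.$$
Some $a$ has $\mathbb E_0n_a\le T/K$. For this $a$, Pinsker's inequality gives $\mathbb E_an_a\le T/4+T/2$. The expected regret is at least $\epsilon T/4$.

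*(c)* Let $\|a\|=1$, and consider
$$x_{t+1}=(g_a(u_t),0)^T+e_t+\xi_tk_t,\qquad e_t\sim\mathcal N(0,I_2),$$
with $\phi=(1,u)$, $c(x)=(x^{(1)}-1)x^{(2)}$ and $\mathcal K=[-1,1]\times[0,1]$. Then $h=F=c$, $S(z,0)=g_a(u)$ and $J=0$.

Set $\rho=p/(2-p)$ and $\eta=\rho/(2N^3)$. Choose $\epsilon$ and the vectors $a$ as in (b), within distance $\eta$ of a fixed unit vector $a_0$. Put $g=g_a(u_t)$ and $\zeta=2(a-a_0)^Tu_t$. The adversary chooses with equal probabilities between
$$k_t=(1-g+\min\{g,\epsilon\},\,1)^T\quad\text{and}\quad k_t=((X-\zeta)/2,\,0)^T,\quad X\sim Q_\zeta.$$
Both lie in $\mathcal K$, and the expected next cost is $\frac p2\min\{g,\epsilon\}$.

With probability $p/2$, the next state is centered at $(1+\min\{g,\epsilon\},1)$. Otherwise it is centered at $(g_{a_0}(u_t)+X'/2,0)$, with $X'\sim\mu_\zeta$. By Lemma 2, replacing $\mu_\zeta$ by $\mu_0$ changes the trajectory law by at most $CT^{-2}$.

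After this replacement, the transition law does not depend on $a$ when $u_t\notin U_a$. When $u_t\in U_a$, its divergence from that common law is at most $\epsilon^2/2$ in either direction. The argument of (b) gives regret $\Omega(p\epsilon T)$. By (15), $\epsilon=\Omega(\eta^2T^{-2/(m+3)})$, and $\eta^2=\Omega(\log^{-6}T)$.

*(d)* Draw $a$ uniformly from the unit sphere, so that $J=-1/2$. Put $\rho=p$, $\eta=p/N^3$ and $\zeta=a^Tu_t$. If $|\zeta|\le\eta$, attack with $X-\zeta$, where $X\sim Q_\zeta$. The next state then has mean zero. Otherwise, attack with $2$, which gives mean at least $J$.

Couple this process with one whose states are independent draws from $\mu_0*\mathcal N(0,1)$. In the latter, the inputs are independent of $a$. By concentration on the sphere, some $|a^Tu_t|$ exceeds $\eta$ with probability at most $2Te^{-m\eta^2/2}=o(1)$. By Lemma 2, the two processes coincide with probability $1-o(1)$. The expected regret, averaged over $a$, is therefore at least $(1/2-o(1))T$. ∎
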